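# The fat tail of control energy in complex networks: the 3/2 law and its limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations suggest that the energy $E$ needed to control a linear network has a density decaying as $E^{-3/2}$, and this has been attributed to long control chains. We prove such a law for networks with random self-dynamics and identify what governs the exponent.

Suppose that all $N$ nodes are reachable from the drivers and have independent bounded self-weights of bounded density. Then, for arbitrary fixed link weights, directed or not, $P(E>x)=O(x^{-1/2}\log^N x)$, with a quantified constant. With one driver and Gaussian self-weights, the exponent is attained by every such network *except* chains, with or without backward links.

When all weights of a structurally controllable directed network are independent and bounded, with densities bounded above and bounded below near zero, the relevant quantity is the matching surplus $h$. For $h\ge1$ it fixes the tail exponent within a factor of two, and on oriented forests it fixes it exactly. If every node has a self-weight, the 3/2 law holds if and only if $h=1$, and the mean energy is finite if and only if $h\ge3$. Without self-weights the density exponent can be as small as $1+1/(2N-2)$. For $h\ge2$ we also obtain $\log E=O((N/h)\log N)$ with high probability.

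## I. Introduction

Structural controllability theory determines which driver nodes make a network controllable [1,2], but not how much energy control requires. That energy can be prohibitive [3–6].

Chen, Wang, Wang and Lai [7,8] studied how it varies across an ensemble of networks. They observed a power-law density with exponent close to $1.5$, for both random and scale-free graphs. Their explanation assumes an exponential distribution for the length of the longest control chain and an exponential growth of energy with that length. The exponent then comes from the ratio of two numerically estimated rates. This picture has since guided driver placement [9].

Three questions remain. Why should the exponent be $3/2$? For which networks does it hold? How must drivers be added to remove the fat tail? We answer them for networks with random self-dynamics, whose importance for controllability was stressed in [10]. The exponent appears already on a single fixed graph, and it is set by bottlenecks rather than by lengths. We also show that some hypothesis is needed: without self-dynamics, the ensemble law is false as an asymptotic statement.

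*Remark.* The rigorous work closest to ours bounds the energy of given matrices [5] or proves that dense random matrices are controllable [11,12]. Demmel [13] showed that a condition number equal to an inverse distance has a tail governed by codimension. Control energy is not of that form, and Theorem 3(e) shows that this rule can fail for it.

We borrow several tools: fractional moments [14], exposure of one row at a time [15,16], Blaschke–Potapov products [17] and Skoda's division theorem [18]. The use of resolution of singularities for tail probabilities, and the comparison of real with complex thresholds, are also known [19–21].

## II. Control Formulation and Random Weights

*Control energy.* Consider
$$\dot x=Ax+Bu$$
on a node set $V$ of size $N\ge2$. The entry $A_{vw}$ is the weight of the link $w\to v$, and $a_v=A_{vv}$ is the self-weight of $v$. The driver set $S\subsetneq V$ has $m\ge1$ elements, and $B$ has columns $e_s$, $s\in S$. There are $n=N-m$ undriven nodes. With unit control time, put
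$$W=\int_0^1e^{A\tau}BB^Te^{A^T\tau}\,d\tau,\qquad E=\frac1{\lambda_{\min}(W)}.$$
Thus $E$ is the largest minimum energy needed to reach a unit target from rest. The *3/2 law* means $P(E>x)=x^{-1/2+o(1)}$.

For bounded weights, $E$ is comparable to the condition number of $W$. Its tail is also comparable to that of the energy $\xi^TW^{-1}\xi$ used in [7], provided the displacement $\xi$ is bounded and has a uniformly bounded density given $A$. Indeed, the component of $\xi$ in the worst direction then exceeds a fixed constant with probability at least $1/2$.

*Two models.* Fix $L\ge1$.

- **Nodal disorder.** Link weights are arbitrary fixed real numbers. Self-weights are independent, with densities at most $L$. This includes unweighted and undirected networks.
- **Full disorder.** A directed graph is given, with loops at any subset of its nodes. Links and loops carry independent weights in $[-1,1]$, whose densities are at most $L$ and are bounded below near zero.

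*Surplus.* Let $\Gamma(U)$ be the set of nodes with a link or loop into $U$, and define
$$h=\min_{\emptyset\ne U\subseteq V\setminus S}\bigl(|\Gamma(U)|-|U|\bigr).$$
A network is *accessible* if every node can be reached from $S$. It is structurally controllable exactly when it is accessible and $h\ge0$ [1].

If every node has a loop, Menger's theorem gives another description. Then $h$ is the largest $k$ such that each undriven node is reached by $k$ paths from distinct drivers, sharing only their endpoint.

## III. Distribution of Control Energy

### A. The 3/2 law

For each node $v$, fix a shortest path from $S$ to $v$ and let $\pi_v$ be the product of its link weights. For a driver, $\pi_v=1$. Put $\pi_*=\min_v|\pi_v|$.

**Theorem 1.** *There is an absolute constant $C$ such that every accessible network with nodal disorder satisfies, for all $M\ge1$ and $x\ge3$,*
$$P\Bigl(E>x,\ \max_{v,w}|A_{vw}|\le M\Bigr)\le\frac{(LMN)^{CN}}{\pi_*}\,\frac{\log^Nx}{\sqrt x}.\tag{1}$$
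*Suppose instead that the link weights are random and independent of the self-weights, and that those along each chosen path are independent with densities at most $L$. Then (1) holds without the factor $1/\pi_*$.*

So with bounded weights and random self-dynamics, no topology produces a smaller exponent than the observed one. For unweighted networks and fixed $L,M$, the bound becomes effective when $\log x$ is of order $N\log N$. By Eq. (3) below, this order cannot be lowered.

Call a set $U\subseteq V\setminus S$ a *fork* if exactly one node outside $U$ has links into $U$, and it has at least two of them. Call a single-driver network a *chain* if its nodes can be ordered, driver first, so that each links to the next and all other links point backward.

**Theorem 2.** *Consider an accessible network with arbitrary fixed links and independent standard Gaussian self-weights.*

*(a) If it has a fork, there are $c,C>0$ such that, for large $x$,*
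$$c\,x^{-1/2}\le P(E>x)\le x^{-1/2}\log^Cx.$$

*(b) If it has one driver and no fork, it is a chain, and all moments of $E$ are finite.*

In this model, chains are the only single-driver networks without a fat tail. The same graphs arise in strong structural controllability [22]. Both theorems are proved in Appendix B.

### B. What determines the exponent

**Theorem 3.** *For a structurally controllable network with full disorder,*
$$P(E>x)\asymp x^{-\alpha}\log^\nu x\qquad(x\to\infty),$$
*where the rational number $\alpha>0$ and the integer $\nu\ge0$ depend only on the graph and the driver set. Moreover:*

*(a) Always, $\dfrac1{2(N-1)}\le\alpha\le\dfrac{h+1}2$.*

*(b) If $h\ge1$, then $\alpha\ge\dfrac12+\dfrac{n(h-1)}{4n-2}\ge\dfrac{h+1}4$.*

*(c) If every node has a loop, then $\alpha\le h/2$. Equality holds if the links form an oriented forest.*

*(d) If the nodes can be assigned integer levels so that each link raises the level by one, and there are no loops, then $\alpha=(h+1)/2$. This includes all oriented forests without loops.*

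*(e) Let $N\ge3$. The path $1\to2\to\dots\to N$, with the extra link $1\to3$, no loops and $S=\{1\}$, has $\alpha=\dfrac1{2(N-1)}$.*

The proof is in Appendix E. Parts (b) and (c) give two exact criteria.

**Corollary.** *In an accessible network with full disorder and a loop at every node, the 3/2 law holds if and only if $h=1$. The mean energy is finite if and only if $h\ge3$.*

Theorem 3 also settles the ensemble question under full disorder. Fix $N\ge3$ and draw an oriented graph from any ensemble in which all oriented graphs have positive probability, such as a randomly oriented Erdős–Rényi graph. Choose a smallest structurally controlling driver set. A finite mixture has the smallest exponent of its components. Hence the density exponent $1+\alpha$ of the ensemble is exactly
$$\frac32\quad\text{with loops at all nodes},\qquad 1+\frac1{2N-2}\quad\text{without loops}.$$

Part (e) also shows why lengths cannot explain the exponent. The bare path has $\alpha=1/2$ by (d). Adding the shortcut shortens its longest control chain and makes the tail fatter.

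## IV. Strategies to Balance Energy and Inputs

### A. The exchange rate

The surplus bounds the typical energy as well as its tail.

**Theorem 4.** *There are absolute constants $c,C>0$ such that every network with full disorder and $h\ge2$ satisfies*
$$P(E>x)\le(LN)^{CN}x^{-ch}\qquad(x\ge1).\tag{2}$$
*In particular, $\log E=O\bigl((N/h)\log(LN)\bigr)$ with probability at least $1-e^{-N}$.*

The proof is in Appendix D. For comparison, let $\rho=\max(1,\|A\|)$ and $d=\lceil N/m\rceil-1$. The standard dimension count, as in [5], gives a unit vector $y$ with $y^TA^jB=0$ for all $j<d$. Expanding $y^Te^{A\tau}B$ yields
$$E\ge\tfrac14\bigl(d/(e\rho)\bigr)^{2d}\qquad\text{if }d\ge2\rho.\tag{3}$$

Let $\Delta$ bound the in- and out-degrees, counting loops, so that $\rho\le\Delta$. Fix $L$ and $\epsilon>0$. If $h\ge\max(2,\epsilon m)$ and $m\Delta\le N^{1-\epsilon}$, then (2) and (3) give
$$\log E\asymp\frac Nm\log N$$
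with high probability. For example, $h=m$ for *every* choice of $m$ drivers in a strongly $m$-connected graph with loops at all nodes.

### B. Which nodes must be driven

**Theorem 5.** *Link each ordered pair of distinct nodes independently with probability $c/N$, where $c>0$ is fixed. Add all loops and impose full disorder. With probability tending to one as $N\to\infty$, the graph has the following properties for every accessible driver set $S\ne V$.*

*(a) The 3/2 law fails if and only if $S$ contains every node of in-degree at most one.*

*(b) The mean energy is finite if and only if $S$ contains every node of in-degree at most two.*

Here in-degrees exclude loops, and the tail and the mean refer to the weights on the given graph. The required driver fractions tend to $e^{-c}(1+c)$ and $e^{-c}(1+c+c^2/2)$. The proof is in Appendix F.

## V. Conclusions and Discussions

For networks with random self-dynamics, $3/2$ is the smallest possible density exponent. Under full disorder it occurs exactly when a single node separates the drivers from part of the network. Three disjoint routes to each undriven node are then necessary and sufficient for a finite mean energy.

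Some questions remain open. For general graphs with $h\ge2$ we determine $\alpha$ only within a factor of two. In particular, we have not proved that $\alpha=h/2$ whenever all nodes have loops. For $h=0$ we have sharp extreme values but no general formula. Finally, our exponents are asymptotic, and we do not claim that the simulations of [7] reached the asymptotic range.

## Appendix A: From algebraic solutions to control signals

**Lemma 1.** *If $\bigl\|\sum_{j=0}^kA^jBQ_j-I\bigr\|\le\frac12$, then*
$$\sqrt E\le4\sum_{j=0}^k\|Q_j\|\,\bigl(6(k+1)\rho\bigr)^{j+1}.$$

*Proof.* Taking real parts, assume the $Q_j$ are real. Let $\chi$ be the convolution of $k+1$ uniform densities on $[0,1/(3(k+1)\rho)]$. Then $\|\chi^{(j)}\|_\infty\le(6(k+1)\rho)^{j+1}$ for $j\le k$. By integration by parts, the input $u(1-\tau)=\sum_j(-1)^j\chi^{(j)}(\tau)Q_jx$ reaches
$$\Bigl(\int e^{A\tau}\chi(\tau)\,d\tau\Bigr)\Bigl(\sum_jA^jBQ_j\Bigr)x.$$
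Both matrix factors are within $1/2$ of $I$, so their product has an inverse of norm at most $4$. ∎

Let $\sigma$ be the $N$th singular value of $K=[B,AB,\dots,A^{N-1}B]$. On bounded sets of matrices of a fixed size,
$$E\asymp\sigma^{-2}.\tag{A1}$$
One inequality follows from Lemma 1. The other holds because the Cayley–Hamilton theorem gives $W\preceq CKK^T$.

**Lemma 2.** *Suppose $\sigma$ vanishes on a semialgebraic set of weights of codimension at most $r$, inside an open set where the joint density is bounded below. Then $P(E>x)\ge cx^{-r/2}$ for large $x$.*

*Proof.* The function $\sigma$ is locally Lipschitz. The $t$-neighborhood of a smooth piece of the set has volume at least $ct^r$. Apply (A1). ∎

## Appendix B: Nodal disorder

For a polynomial $F$ with simple complex roots, define
$$\mathcal R(F)=\sum_{F(\mu)=0}\frac1{|F'(\mu)|}.$$
The next lemma shows that one random parameter adds at most a simple singularity to this quantity.

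**Lemma 3.** *Let $P,Q$ have degree at most $N$, with $Q$ nonconstant and having simple roots. There is a set $\Sigma\subset\mathbb C$ of at most $3N$ points such that, for $a\notin\Sigma$, the polynomial $F=P-aQ$ is nonzero, has only simple roots, and satisfies*
$$\mathcal R(F)\le\frac{4N}{\operatorname{dist}(a,\Sigma)}\,\mathcal R(Q).$$

*Proof.* Let $f=P/Q$. If $f$ is constant, let $\Sigma$ be its value. Otherwise let $\Sigma$ consist of the finite values of $f$ at its critical points, at infinity, and at the roots of $Q$. Put $\delta=\operatorname{dist}(a,\Sigma)$, and let $\mu$ be a root of $F=Q(f-a)$.

If $Q(\mu)=0$, then $f(\mu)$ is finite and $|F'(\mu)|\ge\delta|Q'(\mu)|$.

Otherwise $f(\mu)=a$. The inverse branch $\varphi$ of $f$ with $\varphi(a)=\mu$ is univalent on the disc of radius $\delta$ about $a$. It omits infinity and every root $\zeta$ of $Q$. Koebe's quarter theorem gives $|\mu-\zeta|\ge\delta|\varphi'(a)|/4$. By partial fractions,
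$$\frac1{|F'(\mu)|}=\frac{|\varphi'(a)|}{|Q(\mu)|}\le\sum_\zeta\frac{|\varphi'(a)|}{|Q'(\zeta)|\,|\mu-\zeta|}\le\frac4\delta\,\mathcal R(Q).$$
Sum over the roots. ∎

**Proof of Theorem 1.** We use only the combined input $b=\sum_{s\in S}e_s$. Fix $v$, and let its chosen path have $k$ links. Let $G(z)$ be $z-A$ with column $v$ replaced by $b$, and put $D=\det G$. Neither depends on $a_v$.

*Step 1: removing the nodes off the path.* List these nodes as $u_1,\dots,u_r$, where $r=N-k-1$. Let $D_j$ be the determinant of $G$ with rows and columns $u_1,\dots,u_j$ deleted, and put $F_j=zD_j$.

A shortest path contains only one driver and has no forward shortcuts. Hence $D_r=\pm\pi_v$ and $\mathcal R(F_r)=1/|\pi_v|$. Also $F_{j-1}=P_j-a_{u_j}F_j$, where $P_j$ and $F_j$ do not depend on $a_v,a_{u_1},\dots,a_{u_j}$. Each $F_j$ vanishes at zero, so it is nonconstant whenever it is nonzero.

By Lemma 3, almost surely $F_0$ has simple roots and
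$$\mathcal R(F_0)\le\frac1{|\pi_v|}\prod_{j=1}^r\frac{4N}{\delta_j}.\tag{B1}$$
Here $\delta_j$ is the distance from $a_{u_j}$ to a set of at most $3N$ points that does not depend on $a_v,a_{u_1},\dots,a_{u_j}$.

*Step 2: reaching $e_v$.* Put $c(z)=(z-A)e_v$. At a root $\mu$ of $D$, the matrix $G(\mu)$ has a left null vector $\ell$, unique up to scale and independent of $a_v$.

If $\ell_v=0$, set $\gamma_\mu=0$. Otherwise $\ell^Tc(\mu)=\ell_v(a_\mu^*-a_v)$ for some $a_\mu^*$ independent of $a_v$, and we set $\gamma_\mu=1/(a_\mu^*-a_v)$. In both cases $\ell^T(e_v-\gamma_\mu c(\mu))=0$. Define the interpolating polynomial
$$\eta(z)=D(z)\sum_\mu\frac{\gamma_\mu}{D'(\mu)(z-\mu)}.$$
Then $G^{-1}(e_v-\eta c)$ has no poles, so it is polynomial. By Cramer's rule its $v$th entry is
$$q=\frac{p_v-\eta p}{D},$$
where $p=\det(z-A)$ and $p_v$ is its principal minor omitting $v$. Thus $\deg q<N$, and $(z-A)X+qb=e_v$ for a polynomial vector $X$. Substituting $A$ for $z$ on the left gives $q(A)b=e_v$.

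Choose a circle $|z|=\varrho\in[1,2]$ at distance at least $1/(2N)$ from all roots of $D$. On it,
$$\frac1{|D(z)|}\le4N\mathcal R(F_0),\qquad\frac1{|D'(\mu)||z-\mu|}=\frac{|\mu|}{|z-\mu||F_0'(\mu)|}\le\frac{5N}{|F_0'(\mu)|}.$$
Let $\delta_0=\min(1,\min_\mu|a_v-a_\mu^*|)$. Since $|p|,|p_v|\le(3\rho)^N$ on the circle, every coefficient of $q$ has modulus at most $9N(3\rho)^N\mathcal R(F_0)/\delta_0$.

*Step 3: averaging.* If all weights have modulus at most $M$, then $\rho\le MN$. Lemma 1 and (B1) give
$$\sqrt E\le(MN)^{CN}\sum_v\frac1{|\pi_v|\,\delta_0\delta_1\cdots\delta_r}.$$
Integrate each term successively in $a_v,a_{u_1},\dots,a_{u_r}$. At each step only one remaining factor depends on the variable, and conditionally $P(\delta_j\le t)\le6NLt$. So for $0<\theta<1$ the conditional mean of $\delta_j^{-\theta}$ is at most $6NL/(1-\theta)$. Therefore
$$\mathbb E\bigl[E^{\theta/2};\ \max|A_{vw}|\le M\bigr]\le(LMN)^{CN}\sum_v|\pi_v|^{-\theta}(1-\theta)^{-(N-k_v)}.$$
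For random links, use also $\mathbb E|\pi_v|^{-\theta}\le(2L/(1-\theta))^{k_v}$. Markov's inequality with $1-\theta=1/\log x$ completes the proof. ∎

**Proof of Theorem 2.** The upper bound follows from (1) with $M=\log x$.

Let $U$ be a fork, entered from $w$ by links to $u_1,u_2$ and possibly to other nodes. We construct a left eigenvector $\ell$ supported on $U$, with any prescribed eigenvalue $\lambda\in(-1,1)$. Take the self-weights on $U'=U\setminus\{u_1,u_2\}$ in $[M,2M]$, with $M$ large.

The equations for the columns in $U'$ determine $\ell_{U'}$ as a linear function of $(\ell_{u_1},\ell_{u_2})$, of norm $O(1/M)$. The equation for column $w$ then fixes a finite nonzero ratio $\ell_{u_1}/\ell_{u_2}$. The two remaining equations determine $a_{u_1}$ and $a_{u_2}$.

This defines a semialgebraic map from $N-1$ parameters into $\{\sigma=0\}$. It is finite-to-one, because $\lambda$ is an eigenvalue of its image. Lemma 2 gives the lower bound.

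For (b), start at the driver and follow links as long as exactly one leads to a new node. If this stops before covering $V$, accessibility forces the remaining nodes to form a fork. So the network is a chain, and $K$ is triangular with a fixed nonzero diagonal. Then $K^{-1}$ is polynomial in the self-weights, and Lemma 1 bounds $E$ by a polynomial in them. ∎

## Appendix C: Exposing one row

In this appendix the weights are independent, have modulus at most one and have densities at most $L$. They may be real ($f=1$) or complex ($f=2$). Thus $\|A\|\le N$. We assume $h\ge0$.

We use one elementary fact repeatedly. Suppose a polynomial $P$ in $k$ of the weights has degree at most $r$ in each, with lexicographically leading coefficient $P_*$. Then
$$\mathbb E|P|^{-f\beta}\le(C_{\beta r}L)^k\,|P_*|^{-f\beta}\qquad(\beta r<1).\tag{C1}$$
To see this, factor $P$ in one variable, apply Hölder's inequality, and iterate.

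Put $R=8N^2$ and $\Omega=\{|z|<R/2\}$. Fix an undriven node $v$, and write $\partial=S\cup\{v\}$ and $I=V\setminus\partial$.

**Lemma 4.** *There is an $N\times(m+1)$ matrix $\Theta(z)$, holomorphic on $|z|\le R$ and depending only on the rows $I$ of $A$, such that $(z-A)_{I,V}\Theta=0$ and $\|\Theta\|\le2$. For every set $J$ of $m+1$ rows,*
$$|\det\Theta_J|\ge(2R)^{-N}\,|\det(z-A)_{I,V\setminus J}|.$$

*Proof.* Make $A_{II}$ lower triangular by a unitary change of basis, with diagonal $\lambda_1,\dots,\lambda_{n-1}$. Start with $\Theta_\partial$ equal to the identity and solve the equations in order.

The $j$th equation reads $(z-\lambda_j)\xi_j=c(z)$, where $c$ is a combination of the rows already built. Choose a rank-one orthogonal projection $\Pi$ with $c(\lambda_j)\Pi=c(\lambda_j)$. Multiply those rows on the right by
$$1-\Pi+\frac{R(z-\lambda_j)}{R^2-\bar\lambda_jz}\,\Pi.$$
The new $c$ vanishes at $\lambda_j$, so $\xi_j=c/(z-\lambda_j)$ is holomorphic. All choices can be made semialgebraically, hence measurably.

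On $|z|=R$, the matrix $\Theta_\partial$ is unitary and $\Theta_I=(z-A_{II})^{-1}A_{I\partial}\Theta_\partial$ has norm at most one. The maximum principle gives $\|\Theta\|\le2$.

The determinant bound for $J=\partial$ follows from the factors above. The maximal minors of a kernel basis are proportional, up to sign, to the complementary minors of the matrix. This gives the bound for every $J$. ∎

Define the row vector $g=g_v=e_v^T(z-A)\Theta$. It satisfies $|g|\le4R$ on $|z|\le R$, and $|g'|\le8$ on $\Omega$.

For $J_0\subseteq\Gamma(\{v\})$, put $\gamma=\det(\Theta_{J_0}\Theta_{J_0}^*)^{1/2}$. If $T$ is disjoint from $J_0$ and $|T|=|I|$, then Lemma 4 and Fischer's determinant inequality give
$$\gamma\ge(4R)^{-N}|\det(z-A)_{I,T}|.\tag{C2}$$

The vector $g$ is affine in the weights $A_{vw}$, $w\in J_0$, with linear part $-\Theta_{J_0}$. Bounding the volume of an ellipsoid gives
$$P\bigl(|g(z)|\le s\mid\text{other weights}\bigr)\le(CL)^N\bigl(s^{|J_0|}/\gamma\bigr)^f.\tag{C3}$$
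In the real case we used $\det\operatorname{Re}H\ge\det H$ for positive semidefinite $H$.

**Lemma 5.** *For $z\in\Omega$ and $0<\theta<1$,*
$$P(|g(z)|\le s)\le(C_\theta LN)^{CN}s^{f\theta(h+1)}.$$

*Proof.* Replace row $v$ by $h+1$ copies. The definition of $h$ gives Hall's condition for the enlarged family of undriven rows. So there are a set $J_0\subseteq\Gamma(\{v\})$ of size $h+1$ and a matching of $I$ onto a set $T$ disjoint from $J_0$.

The determinant in (C2) is affine in each matched weight, and their product has coefficient $\pm1$. Raise the right side of (C3) to the power $\theta$, which is allowed because probabilities are at most one. Then average using (C2) and (C1). ∎

We now convert lower bounds on $g$ into controls. Skoda's theorem [18, Théorème 1], in one variable, states the following. Let $g$ be a holomorphic vector with at least two entries on a disc $\Omega$, and let $\epsilon>0$. If
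$$Y=\int_\Omega|g|^{-4-2\epsilon}<\infty,$$
then there is a holomorphic $\eta$ with $g\eta=1$ and $\int_\Omega|\eta|^2|g|^{-2-2\epsilon}\le(1+1/\epsilon)Y$.

Take $\epsilon\le1$ and $X=\Theta\eta$. The undriven rows of $(z-A)X$ agree with $e_v$. Hence, using the mean value inequality, there is a holomorphic $u$ with
$$(z-A)X+Bu=e_v,\qquad\sup_{|z|\le2N^2}|u|^2\le N^CY/\epsilon.\tag{C4}$$

Multiply the equation by $(z-A)^{-1}$ and integrate over $|z|=2N$. With $u=\sum_ju_jz^j$, this gives
$$e_v=\sum_{j\ge0}A^jBu_j=\sum_{j<N}A^jBq_j,\qquad|q_j|\le N^{CN}\sup_{|z|=2N}|u|.\tag{C5}$$
The second form comes from the Cayley–Hamilton expansion of the resolvent. For a driver $s$, the vector $e_s$ is already a column of $B$.

## Appendix D: Proof of Theorem 4

Let $\delta=\min(1,\min_v\inf_\Omega|g_v|)$. Apply Lemma 5 with $\theta=5/6$ on an $s$-net of $\Omega$ with $O(R^2/s^2)$ points. Since $|g'|\le8$ and $h\ge2$,
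$$P(\delta\le s)\le(LN)^{CN}s^{5(h+1)/6-2}\le(LN)^{CN}s^{(h+1)/6}\qquad(s\le1).$$
As $h<N$, it suffices to prove $E\le(N/\delta)^C$.

By (C4) with $\epsilon=1$, we have $|u_j|\le N^C\delta^{-3}N^{-2j}$. Truncate the first series in (C5) at
$$k=\bigl\lceil C'+3\log(1/\delta)/\log N\bigr\rceil.$$
For a large absolute $C'$, the truncated series for all $v$ together satisfy the hypothesis of Lemma 1. Note that $N^k\le N^{C'+1}\delta^{-3}$.

If $k<N$, Lemma 1 gives $\sqrt E\le N^{C(k+1)}\delta^{-3}$. If $k\ge N$, use the second series in (C5) instead, which gives $\sqrt E\le N^{CN}\delta^{-3}\le N^{Ck}\delta^{-3}$. In both cases $E\le(N/\delta)^C$. ∎

## Appendix E: Proof of Theorem 3

Constants may now depend on the network.

*E1: Existence of the exponent.* Shrinking all weights by a common factor cannot increase $\sigma$. So the volumes of $\{\sigma\le t\}$ in any two bounded neighborhoods of the origin are comparable, for real or complex weights. By (A1), it is enough to find this volume in the real case.

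By the Cauchy–Binet formula, $\sigma^{-2}\asymp\operatorname{tr}(KK^*)^{-1}$ is a ratio of two sums of squared moduli of real polynomials. Hironaka's theorem [23] provides a proper birational map from a smooth variety, defined over $\mathbb R$, that makes both families of polynomials generate monomial principal ideals and makes the Jacobian monomial. Near each real point there are therefore real coordinates $y_i$ in which
$$\sigma\asymp\prod_i|y_i|^{k_i},\qquad|\mathrm{Jacobian}|\asymp\prod_i|y_i|^{l_i}.$$
These estimates hold in a complex neighborhood. The integers $k_i$ are nonnegative, since $\sigma$ is locally bounded.

Such a chart contributes a real volume comparable to $t^\lambda\log^{\nu}(1/t)$. Here $\lambda=\min_{k_i>0}(l_i+1)/k_i$, and $\nu+1$ counts the minimizers [19]. Finitely many charts cover the preimage of a closed ball, and $\sigma$ vanishes at the origin. This proves the asymptotic formula, with $2\alpha$ equal to the smallest $\lambda$.

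In a complex chart, $\sigma^{-2\beta}$ is integrable only if $\beta k_i<l_i+1$ for all $i$. Writing $\mathbb E_{\mathbb C}$ for independent weights uniform in the unit disc, we obtain
$$\mathbb E_{\mathbb C}\,\sigma^{-2\beta}<\infty\ \Longrightarrow\ 2\alpha>\beta.\tag{E1}$$
By (C4) and (C5), the hypothesis of (E1) holds if $\mathbb E_{\mathbb C}Y^\beta<\infty$ for each undriven $v$ and some $\epsilon\in(0,1]$.

*E2: Upper bounds in (a) and (c).* Choose $U$ with $|\Gamma(U)|=|U|+h$. Let $Z$ be the cone of weights for which the rows $U$ of $A$ are linearly dependent. On $Z$ we have $\sigma=0$.

Fix all but one of these rows. Either they are already dependent, or membership of the last row in their span imposes at most $h+1$ linear conditions. So $Z$ has codimension at most $h+1$.

If all loops are present, the map $(A,\lambda)\mapsto A+\lambda I$ on $Z\times\mathbb R$ is finite-to-one and preserves uncontrollability. Its image is a cone of codimension at most $h$. Lemma 2 gives both bounds.

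*E3: Lower bound in (a).* Form the block bidiagonal matrix with $N$ identity blocks on the diagonal and $N-1$ blocks $-A$ below it. Its determinant is one, and its inverse contains $K$ as a submatrix, up to column order.

By Jacobi's identity, every minor of $K$ is, up to sign, a minor of this block matrix. It therefore has degree at most $N-1$ in each weight. Some maximal minor $P$ is not identically zero, and $\sigma\ge c|P|$. By (C1), $\mathbb E\sigma^{-\beta}<\infty$ for $\beta<1/(N-1)$.

*E4: Part (b).* Use complex weights. Let $\omega(s)$ be the area of $\{z\in\Omega:|g(z)|\le s\}$. Then
$$Y\le C+C\sum_{s=2^{-j}}s^{-4-2\epsilon}\omega(s),\qquad\mathbb E_{\mathbb C}\,\omega(s)\le Cs^{2h+2-\epsilon},$$
the second estimate coming from Lemma 5. It suffices to show that the $\beta$th moments of the summands decay geometrically.

First let $\beta<1$. Since $g$ is Lipschitz, $\omega(s)>0$ implies $\omega(2s)\ge cs^2$. Thus $\omega(s)^\beta\le Cs^{2\beta-2}\omega(2s)$. The moment of a summand is then $O(s^{2(h-\beta)-3\epsilon})$, which decays for small $\epsilon$. Hence $\alpha\ge1/2$.

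Now let $\beta\ge1$. We claim that $\omega(s)\le Cs^{2/n}$. By construction, $g\prod_j(R^2-\bar\lambda_jz)$ is a polynomial vector of degree at most $n$. At $z=R$,
$$|g|=|g\Theta_\partial^{-1}|\ge\bigl|R-a_v-A_{vI}(R-A_{II})^{-1}A_{Iv}\bigr|\ge1.$$
So one entry $P$ of this polynomial vector has $|P(R)|\ge c$. Factoring gives $|P(z)|\ge c\prod_i\min(1,|z-z_i|)$ on $\Omega$, where the $z_i$ are its roots. The claim follows.

Therefore $\omega(s)^\beta\le Cs^{2(\beta-1)/n}\omega(s)$, and the moment of a summand is
$$O\bigl(s^{\,2h+2-4\beta+2(\beta-1)/n-(2\beta+1)\epsilon}\bigr).$$
For small $\epsilon$ this decays whenever $\beta<1+n(h-1)/(2n-1)$. Apply (E1).

*E5: Forests with loops.* The case $h=1$ follows from (b), so let $1\le\beta<h$. The bipartite graph of entries in the undriven rows is a forest, since contracting its diagonal edges gives a subgraph of the underlying forest. Each row has at least $h+1$ entries.

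Root the component of row $v$ at that row, and root the other components arbitrarily. Take $J_0=\Gamma(\{v\})$. Every row in $I$ has at least $h$ child columns. These sets are disjoint from each other and from $J_0$.

For fixed $z$, choose in each such row its largest child entry of $z-A$, and let $T$ be the chosen columns. A forest has at most one perfect matching, so the determinant in (C2) is, up to sign, the product of these independent entries. Hence $\mathbb E_{\mathbb C}\gamma^{-2t}\le C$ for each $t<h$, uniformly in $z$.

We have $g=(z-A)_{v,J_0}\Theta_{J_0}$, so $|g|\ge c|z-a_v|\gamma$. Put $r=(2-\epsilon)(\beta-1)$. Jensen's inequality for the finite measure $|z-a_v|^{-2+\epsilon}d^2z$ gives
$$Y^\beta\le C\int_\Omega|g|^{-(4+2\epsilon)\beta}|z-a_v|^r\le C\int_\Omega|g|^{-(4+2\epsilon)\beta+r}\gamma^{-r}.$$
For small $\epsilon$, the exponent of $|g|$ equals $-2\theta(h+1)$ with $\theta<1$. By (C3), the conditional mean of this power is at most $C\gamma^{-2\theta}$. Finally $r+2\theta<2h$, so $\mathbb E_{\mathbb C}Y^\beta<\infty$. This completes (c).

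*E6: Part (d).* Let $A_j$ be the block of $A$ whose rows are the undriven nodes at level $j$ and whose columns are the nodes at level $j-1$. These blocks are independent, and the undriven rows of $A$ form their direct sum.

The undriven rows of $-A\Theta(0)$ agree with $e_vg_v(0)$. So the minimum-norm right inverses satisfy $\|A_j^+\|\le C\sum_v|g_v(0)|^{-1}$. By Lemma 5, $\mathbb E_{\mathbb C}\|A_j^+\|^{2\beta}<\infty$ for $\beta<h+1$.

For an undriven $v$ at level $j$, put $x_1=A_j^+e_v$. Obtain $x_{i+1}$ by applying $A_{j-i}^+$ to the undriven part of $x_i$, and stop when that part is empty. Then $X=-\sum_iz^{i-1}x_i$ solves the equation in (C4) for a polynomial $u$. By (C5),
$$\sigma^{-1}\le C\prod_j\max(1,\|A_j^+\|).$$
Independence and (E1) give $\alpha\ge(h+1)/2$.

*E7: Part (e).* Let $w_j$ be the weight of $j\to j+1$, and $b$ that of the shortcut. Keep all weights except $w_1$ in a small interval bounded away from zero. Put
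$$\lambda=-w_1w_2/b,\qquad y_1=0,\quad y_2=1,\quad y_{j+1}=\lambda y_j/w_j\ \ (j\ge2).$$
Then $y^TB=0$, and $y^T(A-\lambda)$ vanishes except in its last entry, which is $O(|w_1|^{N-1})$. Hence $\sigma\le C|w_1|^{N-1}$ and $\alpha\le1/(2N-2)$. Part (a) gives equality. ∎

## Appendix F: Proof of Theorem 5

Let $k\in\{2,3\}$. By the Corollary, we must show that $h\ge k$ exactly when all nodes of in-degree below $k$ are driven. Necessity is immediate.

For sufficiency, call a nonempty set $U$ *bad* if each of its nodes has in-degree at least $k$, while at most $k-1$ outside nodes link into it. We show that with high probability no bad set exists. A bad set has size $j\ge2$.

Let $q=P(\mathrm{Bin}(j+k-2,c/N)\ge k)$ and $q_1=1-(1-c/N)^j$. The expected number of bad sets of size $j$ is at most
$$CN^{k-1}\binom Njq^j(1-q_1)^{N-j}.$$

For $j\le\epsilon N$, this is at most $N^{k-1}\bigl(C(j/N)^{k-1}\bigr)^j$. If $\epsilon$ is small, the sum over $2\le j\le\epsilon N$ is $O(1/N)$.

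For $j>\epsilon N$, Poisson approximation gives $q\le(1-\epsilon')q_1$ for a fixed $\epsilon'>0$. Since $\binom Njq_1^j(1-q_1)^{N-j}\le1$, these terms are exponentially small in $N$. ∎
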